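# Unpenalized High-Dimensional Vector Autoregressive Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the vector autoregressive (VAR) multiplier bootstrap for the largest of $N$ absolute sample means when the VAR is fitted by least squares, without a penalty or sparsity. The $T$ observations follow a uniformly stable VAR of fixed order $K$ with $NK/T\le\bar c<1$. The errors are well-conditioned linear transformations of independent symmetric variables that have bounded densities and satisfy a log-Sobolev inequality. We show that the bootstrap covariance is entrywise close to the long run covariance plus a deterministic bias, which we characterize by a fixed-point equation. The bias vanishes when all series follow the same autoregression, and it is negligible when the powers of the companion matrix have sufficiently small traces. In these cases the bootstrap is consistent even if $N$ is proportional to $T$. It is consistent uniformly over all our models if $N\log N=o(T)$, and this condition is sharp already for $K=1$.

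## 1 Introduction

We develop theory for the VAR multiplier bootstrap when a large VAR is fitted without a penalty. Given $T$ observations of an $N$-dimensional series $x_t$, this bootstrap targets the distribution of
$$Q=\Big\|T^{-1/2}\sum_{t=1}^Tx_t\Big\|_\infty .$$
Adamek, Smeekes and Wilms (2023), henceforth ASW, proposed the procedure with lasso estimates and proved it consistent for sparse VARs. Their argument needs accurate estimates of both the coefficients and the errors. In their simulations, the procedure breaks down at $N=T=100$ when the information criterion selects almost no penalty. How many series can the bootstrap handle with no penalty at all, and what does it estimate once the VAR is overfitted?

We answer these questions for stable VARs of fixed order $K$ with $NK/T\le\bar c<1$ and symmetric, light-tailed errors (Assumptions 1–3). When $N$ is proportional to $T$, the answer depends on the eigenvalues of the companion matrix. If their power sums are small, or if all series share one autoregression, the estimation errors cancel and the bootstrap remains consistent. This holds even when the residual covariance matrix is singular. In contrast, among independent AR(1) series with unequal positive coefficients, the most persistent series receive too little bootstrap variance. This makes $N\log N=o(T)$ the sharp condition for uniform consistency.

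For fixed $N$, the VAR bootstrap is treated by Paparoditis (1996) and Meyer and Kreiss (2015). Krampe, Kreiss and Paparoditis (2021), like ASW, use sparsity to let $N$ grow. Block methods already permit $N>T$ without sparsity (Zhang and Cheng, 2014; Zhang and Wu, 2017), so our contribution concerns the range of validity of the VAR bootstrap itself. For regression with independent data, Bickel and Freedman (1983) and El Karoui and Purdom (2018) show that the residual bootstrap fails with proportionally many regressors. The cancellation we find contrasts with their results.

The closest technical work is in random matrix theory. Liu, Aue and Paul (2015), Bhattacharjee and Bose (2016) and Namdari, Aue and Paul (2025) obtain limiting spectral distributions for Hermitian matrices built from sample autocovariances. Lahiry and Tieplova (2026) use deterministic equivalents for ridge regression on exogenous AR(1) covariates. We need the individual entries of a non-Hermitian rational function of sample autocovariances, and our coefficient matrices need not commute or be diagonalizable. To our knowledge, the resulting bias formula, its cancellations and the threshold are new.

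Several tools are borrowed. We combine integration by parts with concentration, as in Pastur and Shcherbina (2011). Our contraction argument is a quantitative form of the one in Helton, Rashid Far and Speicher (2007). We also use the standard net argument for smallest singular values and the classical Wiener–Hopf factorization.

Section 2 describes the procedure and the assumptions. Section 3 derives the bias of the bootstrap covariance, and Section 4 evaluates it for several classes of VARs. Section 5 treats bootstrap consistency, Section 6 compares least squares with the lasso, and Section 7 concludes. All proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. For vectors and functions, $\|\cdot\|_\infty$ is the supremum norm. The transpose and conjugate transpose of $B$ are $B'$ and $B^\dagger$, and $\Re B=(B+B^\dagger)/2$. The $e_t$ are standard basis vectors. Integrals with no stated measure are averages over the unit circle $|w|=1$, and $m(w)=1-w$.

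The constants $c,C>0$ and $\rho<1$ may change between lines. They depend only on $K,\bar c,\psi,\theta$ in Assumptions 1–3, and $T$ is assumed to exceed a constant of the same kind. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Least Squares VAR Bootstrap

As in ASW, the data satisfy
$$x_t=\sum_{k=1}^KA_kx_{t-k}+\epsilon_t,\quad t=1,\dots,T,\qquad x_t=0\text{ for }t<1 .$$
Put $n=NK$. Let $\mathbb A$ be the $n\times n$ companion matrix, and let $J=(I,0,\dots,0)$ be $N\times n$.

**Algorithm 1** (VAR multiplier bootstrap with zero penalty).

1. Set $\tilde x_t=x_t-T^{-1}\sum_sx_s$ for $1\le t\le T$, and $\tilde x_t=0$ for $t<1$.
2. Regress $\tilde x_t$ on $\tilde x_{t-1},\dots,\tilde x_{t-K}$, $t=1,\dots,T$, by least squares. This gives estimates $\hat A_k$, their companion matrix $\hat{\mathbb A}$, and residuals $\hat\epsilon_t$.
3. Draw independent $\gamma_t\sim N(0,1)$ and generate $x_t^*=\sum_k\hat A_kx^*_{t-k}+\gamma_t\hat\epsilon_t$ from zero initial values.
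4. Compute $Q^*=\|T^{-1/2}\sum_tx_t^*\|_\infty$.

We neither rescale the residuals nor correct the estimates for stability. Let $\mathbb P^*$ denote probability given the sample. Under $\mathbb P^*$, the vector $T^{-1/2}\sum_tx_t^*$ is exactly Gaussian with mean zero. We call its covariance $\Sigma^*$.

**Assumption 1.** $K$ is fixed, $N\ge3$, and $NK\le\bar cT$ for a constant $\bar c<1$.

**Assumption 2.** $\|\mathbb A^k\|\le\psi\theta^k$ for all $k\ge0$, for constants $\psi\ge1$ and $0<\theta<1$.

**Assumption 3.** $\epsilon_t=\Xi\xi_t$, where $\|\Xi\|,\|\Xi^{-1}\|\le\psi$. The entries $\xi_{j,t}$ are independent and symmetric, with variance one. Each has a density bounded by $\psi$ and satisfies a log-Sobolev inequality with constant at most $\psi$.

Assumption 2 uses the spectral norm, whereas ASW use the maximum row sum, so it accommodates dense coefficient matrices. Assumption 3 covers Gaussian and uniform $\xi_{j,t}$. It is stronger than the moment conditions of ASW.

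**Remark 1.** Assumption 1 keeps the regression away from interpolation. If $\hat\epsilon_t=0$ for all $t\ge2$, then $x_t^*=\gamma_1\tilde x_t$, and hence $Q^*=0$.

## 3 Deterministic Equivalent for the Bootstrap Covariance

Let $\Sigma_\epsilon=\Xi\Xi'$ and $\mathcal B(z)=(I-\sum_kA_kz^k)^{-1}$. The long run covariance is $\Sigma=\mathcal B(1)\Sigma_\epsilon\mathcal B(1)'$. The stationary autocovariances of the companion process are
$$\Gamma=\sum_{j\ge0}\mathbb A^jJ'\Sigma_\epsilon J(\mathbb A')^j,\qquad \Gamma(k)=\Gamma(-k)'=\mathbb A^k\Gamma\quad(k\ge0).$$
Its spectral density $F(w)=\sum_k\Gamma(k)w^{-k}$ is positive semidefinite on the circle. For a scalar function $\phi$, write $\langle\phi\rangle=\int\phi F$, so that $\langle w^k\rangle=\Gamma(k)$.

Let $\mathcal D$ be the set of continuous functions on the circle with nonnegative real part. For $d\in\mathcal D$, define
$$u_d=\frac1{1+md},\qquad R_d=\langle mu_d\rangle^{-1},\qquad(\Psi d)(w)=\frac1T\operatorname{tr}\big(F(w)R_d\big).$$
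Lemma A.5 shows that these are well defined.

**Theorem 1** (Bootstrap covariance). *Let Assumptions 1–3 hold. The equation $\Psi d=d$ has a unique solution $d_*\in\mathcal D$, and $\|d_*\|_\infty\le C$. Define the real matrices*
$$P_k=\langle u_{d_*}w^k\rangle,\qquad\Omega=P_0(P_0-P_1)^{-1}P_0-\sum_{k\ge0}P_k,\qquad\Lambda=J(\Omega+\Omega')J'.$$
*Then $\|\Lambda\|\le C$. With probability at least $1-T^{-10}$, the least squares estimates are unique, $\|\hat{\mathbb A}^k\|\le C\rho^k$ for all $k\ge 0$, and*
$$\|\Sigma^*-\Sigma-\Lambda\|_{\max}\le C\sqrt{\frac{\log T}T}.$$

The $P_k$ are the autocovariances that belong to the complex-weighted spectrum $u_{d_*}F$. The first term of $\Omega$ is what their sum would be if they followed a first-order recursion. The bias therefore measures how far the weight $u_{d_*}$ destroys the autoregressive structure.

## 4 Application to Classes of VAR Models

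Define
$$\tau=\frac1T\sum_{k\ge1}k\,\big|\operatorname{tr}\mathbb A^k\big| .$$
This depends only on the eigenvalues of $\mathbb A$, and Assumption 2 gives $\tau\le CN/T$.

**Theorem 2** (Cancellation of the bias). *Let Assumptions 1–3 hold.*

1. *We have $\|\Lambda\|\le C\tau$.*
2. *If $A_k=a_kI$ for scalars $a_1,\dots,a_K$, then $\Lambda=0$.*

The quantity $\tau$ can be much smaller than $N/T$:

- It is zero for nilpotent $\mathbb A$, for example when lagged effects follow an acyclic network with no own lags.
- It is $O(r/T)$ when $\mathbb A$ has at most $r$ nonzero eigenvalues.
- It is exponentially small in $N$ when the eigenvalues are equally spaced on a circle around the origin.

Part 2 shows that small traces are not the only source of cancellation. They are, however, necessary for a cancellation that survives the addition of one arbitrary AR(1) series.

**Theorem 3** (Necessity of small traces). *Consider a sequence of models with $K=1$ that satisfy Assumptions 1–3, with $T\to\infty$. Append an independent Gaussian AR(1) series with coefficient $a$ and unit error variance. Let $\Lambda_{00}(a)$ be the diagonal entry for this series in the bias matrix of the enlarged model. Then $\Lambda_{00}(a)\to0$ for every fixed $a\in(-1,1)$ if and only if $\tau\to0$.*

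For heterogeneous panels, we obtain the sign and the exact order of the bias.

**Theorem 4** (Heterogeneous persistence). *Let Assumptions 1–3 hold with $K=1$, diagonal $\Sigma_\epsilon$, and $A_1=\operatorname{diag}(a_1,\dots,a_N)$ with all $a_i\ge0$. If $a_j=\max_ia_i$, then*
$$-\Lambda_{jj}\asymp\frac1T\sum_{i=1}^Na_i(a_j-a_i).$$

White noise series and series as persistent as series $j$ contribute nothing to this sum. The bias comes from the series in between.

## 5 Bootstrap Consistency

Let $D_{N,T}=\sup_y|\mathbb P(Q\le y)-\mathbb P^*(Q^*\le y)|$.

**Theorem 5.** *Under Assumptions 1–3, with probability at least $1-T^{-10}$,*
$$D_{N,T}\le C\left(\|\Lambda\|\log N+\frac{(\log T)^{5/2}}{\sqrt T}\right).$$

Combining Theorems 2 and 5 gives the following.

**Corollary 1** (Consistency). *Let Assumptions 1–3 hold and $T\to\infty$.*

1. *If $\tau\log N\to0$, then $D_{N,T}\to0$ in probability. In particular, this holds uniformly over all models when $N\log N/T\to0$.*
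2. *If $\tau\le CT^{-1/2}$, or if $A_k=a_kI$ for all $k$, then $D_{N,T}\le C(\log T)^{5/2}/\sqrt T$ with probability at least $1-T^{-10}$.*

Part 2 allows any $\bar c<1$. The residual covariance has rank at most $T-NK$, so it is singular whenever $N(K+1)>T$. The bootstrap nevertheless has error $T^{-1/2}$ up to logarithms. The next result shows that the uniform condition in part 1 cannot be weakened.

**Corollary 2** (Sharpness). *Let $T\to\infty$, $N\le\bar cT$ and $\liminf N\log N/T>0$. There are Gaussian diagonal VAR(1) models, satisfying Assumptions 1–3 with $\theta=1/2$ and $\psi$ depending only on $\bar c$, for which the bootstrap is inconsistent. For fixed $\alpha\in(0,1)$, the bootstrap quantile $q^*_{1-\alpha}$ in these models satisfies*
$$\mathbb P(Q>q^*_{1-\alpha})\ge1-(1-\alpha)^{\exp(cN\log N/T)}-o(1).$$
*In particular, the size of the test tends to one if $N\log N/T\to\infty$.*

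## 6 Comparison with VAR Estimation by the Lasso

The models in Corollary 2 are diagonal, which is the kind of setting the lasso is designed for. In dense models, the penalty can itself cause failure.

**Example 1.** Let $K=1$, $N=\lfloor T/2\rfloor$ and $r=\lfloor\sqrt N\rfloor$. Let $W$ be an $(N-r)\times r$ matrix with orthonormal columns and entries of order $O(N^{-1/2})$, such as part of a cosine basis. Take Gaussian errors and
$$A_1=\frac1{\sqrt2}\begin{pmatrix}0&W'\\W&0\end{pmatrix},\qquad\Sigma_\epsilon=I-A_1^2 .$$
Then $\tau=O(T^{-1/2})$, so Algorithm 1 is consistent. Now replace least squares by the lasso of ASW, with every coefficient penalized and with tuning parameters at least $C\sqrt{\log T/T}$ for a sufficiently large $C$. The resulting test has size tending to one at every fixed level.

## 7 Conclusion

Under Assumptions 1–3, the VAR multiplier bootstrap needs neither sparsity nor a penalty when $N\log N=o(T)$, and this condition is sharp for VAR(1) models. Beyond that range, the bootstrap covariance has an explicit deterministic bias. The bias cancels for homogeneous panels and for VARs with sufficiently small traces, where consistency extends to any ratio $NK/T\le\bar c<1$. Our analysis does not cover growing lag orders, asymmetric or heavy-tailed errors, or strong common factors.

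## Appendix A: Preliminary Lemmas

Assumptions 1–3 hold throughout. Collect the $\xi_{j,t}$ in a vector $\xi\in\mathbb R^{NT}$ with coordinates $\xi_\ell$. Put
$$y_t=T^{-1/2}(\tilde x_t',\dots,\tilde x_{t-K+1}')',\qquad Y=(y_1,\dots,y_T)=\sum_\ell\xi_\ell Y_\ell ,$$
where the $Y_\ell$ are deterministic. Let $L$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Define
$$G=YY',\qquad G_0=G-y_Ty_T',\qquad G_1=YLY',\qquad M=M_z=I-zL .$$
Since $y_0=0$, we have $\hat{\mathbb A}=G_1G_0^{-1}$ whenever $G_0$ is invertible.

The linear map $\xi\mapsto X=(x_1,\dots,x_T)$ and its inverse have bounded norm. Hence $\xi\mapsto Y$ is $CT^{-1/2}$-Lipschitz in Frobenius norm. Let $\Gamma_{ts}=T\,\mathbb Ey_ty_s'$. Without demeaning, this would equal $\Gamma(t-s)-\mathbb A^t\Gamma(\mathbb A')^s$, and demeaning changes it by $O(1/T)$. Thus
$$\|\Gamma_{ts}-\Gamma(t-s)\|\le C(\theta^{t+s}+T^{-1}),\qquad\max_t\sum_s\|\Gamma_{ts}\|\le C.\tag{A.1}$$

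Block $(i,j)$ of $F(w)$ is $w^{j-i}f(w)$, where $f(w)=\mathcal B(\bar w)\Sigma_\epsilon\mathcal B(\bar w)^\dagger$ has eigenvalues in $[c,C]$. For a vector $v$ with blocks $v_k$, this gives $v^\dagger Fv\ge c\|\sum_kv_kw^k\|^2$. As $K$ is fixed,
$$\Gamma\succeq cI,\qquad\langle|m|^2\rangle\succeq cI.\tag{A.2}$$

**Lemma A.1.** *For suitable constants, the event*
$$\mathcal G=\big\{\|\xi\|_\infty\le\log T,\ \|Y\|\le C,\ \Re(YM_zY')\succeq cI\text{ for all }|z|\le1\big\}$$
*has probability at least $1-Ce^{-c(\log T)^2}$.*

On $\mathcal G$, put $R=(YMY')^{-1}$ and $V=Y'RY$. Then $\|R\|\le C$ and $\Re R\succeq0$.

Let $\mathcal E\subset\mathcal G$ be invariant under $\xi\mapsto-\xi$. We call a matrix $Z(\xi)$ *regular* on $\mathcal E$ if, on this set, it is even, has norm at most $C$, and is $CT^{-1/2}$-Lipschitz in Frobenius norm. Sums, products, transposes and bounded inverses of regular matrices are regular. The matrices $R$, $V$ and $YBY'$, for bounded deterministic $B$, are regular on $\mathcal G$.

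**Lemma A.2.** *Let $\mathbb P(\mathcal E)\ge1/2$, let $Z$ be regular on $\mathcal E$, and let $a,b$ be deterministic unit vectors. If $\zeta$ is either $a'(Z-\mathbb E(Z\mid\mathcal E))b$ or $a'ZYb$, then for all $s>0$,*
$$\mathbb P\big(|\zeta|>s/\sqrt T\mid\mathcal E\big)\le Ce^{-cs^2}.$$

For random matrices, write $\overline Z=\mathbb E(Z\mid\mathcal G)$. Write $Z_1\simeq Z_2$ if $\|Z_1-Z_2\|\le CT^{-1/2}$. Define the linear maps
$$\mathcal S(B)=\sum_\ell Y_\ell BY_\ell'=\frac1T\sum_{t,s}B_{ts}\Gamma_{ts},\qquad\mathcal T(Z)=\sum_\ell Y_\ell'ZY_\ell=\Big(\frac1T\operatorname{tr}(Z\Gamma_{st})\Big)_{t,s}.$$

**Lemma A.3.** *Let $|z|\le1$, $D=\mathcal T(\overline R)$ and $U=I-\overline VM$. For deterministic $B$ with $\|B\|\le C$,*
$$\overline V\simeq UD,\qquad U(I+DM)\simeq I,\tag{A.3}$$
$$\overline{YBY'R}\simeq\mathcal S(BU)\overline R,\qquad\overline{YBY'RG}\simeq\mathcal S(BU)\overline{RG}+\mathcal S(B\overline V).\tag{A.4}$$

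**Lemma A.4.** *Let $d\in\mathcal D$ have Fourier coefficients $O(\theta^{|k|})$, let $|z|\le1$, and put $h=1+(1-zw)d$. There are $\rho\in(\theta,1)$ and a factorization $h=h_+h_-$ with the following properties.*

1. *The functions $h_+^{\pm1}$ are holomorphic and bounded by $C$ on $|w|\le1/\rho$.*
2. *The functions $h_-^{\pm1}$ are holomorphic and bounded by $C$ on $|w|\ge\rho$, and $h_-(\infty)=1$.*
3. *If $z$ and the Fourier coefficients of $d$ are real, then $h_+\asymp1$ on $[-1,1]$.*

For $d\in\mathcal D$, define
$$\Omega(d)=\langle u_dd\rangle+\langle u_d\rangle R_d\langle u_d\rangle-(I-\mathbb A)^{-1}\Gamma .$$
Since $1-u_d=(1-w)u_dd$, telescoping gives $\langle u_dd\rangle=\sum_{k\ge0}\langle(1-u_d)w^k\rangle$. Thus $\Omega(d_*)$ is the matrix $\Omega$ of Theorem 1.

**Lemma A.5.** *The map $\Psi$ sends $\mathcal D$ into itself and has at most one fixed point. For each $b>0$, the following hold with constants that may also depend on $b$.*

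1. *On $\{d\in\mathcal D:\|d\|_\infty\le b\}$, the quantities $u_d$, $R_d$, $\Psi d$ and $\Omega(d)$ are bounded by $C$ and are $C$-Lipschitz in $d$.*
2. *If $d\in\mathcal D$, $\|d\|_\infty\le b$ and $\|\Psi d-d\|_\infty\le\eta\le c$, then the fixed point $d_*$ exists and $\|d_*-d\|_\infty\le C\eta$.*

The last lemma collects published results. For random vectors $Z_1,Z_2\in\mathbb R^N$, let $\kappa(Z_1,Z_2)$ be the Kolmogorov distance between $\|Z_1\|_\infty$ and $\|Z_2\|_\infty$.

**Lemma A.6.** *Let $Z\sim N(0,S)$, where $S$ has eigenvalues in $[c,C]$, and let $Z_1\sim N(0,S_1)$.*

1. *Let $v_1,\dots,v_T$ be independent centered vectors whose coordinates have sub-Gaussian norm at most $C$. If $T^{-1/2}\sum_tv_t$ has covariance $S$ and $N\le T$, then $\kappa(T^{-1/2}\sum_tv_t,Z)\le C(\log T)^{5/2}/\sqrt T$* (Chernozhukov, Chetverikov and Koike, 2023, Corollary 2.1).
2. *If $\|S_1-S\|_{\max}\le\eta\le1/3$, then $\kappa(Z_1,Z)\le C\eta\log(1/\eta)\log N$* (Fang and Koike, 2021, Theorem 1.1).
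3. *For $s>0$, $\mathbb P(y<\|Z\|_\infty\le y+s)\le Cs\sqrt{\log N}$* (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).
4. *The probability $\mathbb P(\|Z_1\|_\infty\le y)$ is nonincreasing in $S_1$ in the positive semidefinite order* (Anderson, 1955). *It is at least $\prod_j\mathbb P(|Z_{1,j}|\le y)$* (Šidák, 1967).

## Appendix B: Proofs

**Proof of Lemma A.1.** Linear forms in $\xi$ are sub-Gaussian. This gives the bound on $\|\xi\|_\infty$. With a net argument, it also gives $\|Y\|\le C$ with probability at least $1-2e^{-T}$.

Since $\Re M_z$ is real affine in $z$, it suffices to treat $|z|=1$. There,
$$2\Re M_z=M_z^\dagger M_z+e_Te_T' .$$
The matrix $\Pi_s=M_{\bar z}M_z=I-sL+L^2$, with $s=2\Re z$, is real, and $\|M_{\bar z}\|\le2$. It is therefore enough to show that $\|\Pi_sY'v\|\ge c$ for all $s\in[-2,2]$ and all real unit vectors $v=(v_0',\dots,v_{K-1}')'$.

Fix $s$ and $v$, and write $\Pi_s\sum_kL^kX'v_k=W\xi$. This vector differs from $\sqrt T\Pi_sY'v$ only through demeaning, and thus by an element of the span of the $K$ vectors $\Pi_sL^k\mathbf 1$. Moreover,
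$$WW'\succeq c\,\Pi_s\Big(\sum_{k,l}(v_k'v_l)L^k(L')^l\Big)\Pi_s'.$$
Replacing $L$ by the cyclic shift changes the right side by a matrix of bounded rank. The eigenvalues then become the values of $c\phi$ at the $T$th roots of unity, where
$$\phi(w)=|1-sw+w^2|^2\,\Big\|\sum_kv_kw^k\Big\|^2 .$$

These functions $\phi$ lie in a compact family of nonzero trigonometric polynomials of degree at most $K+1$, and the family depends only on $K$. Put $\delta=(1-\bar c)/3$. For small enough $c$, each set $\{\phi\le c\}$ has normalized measure at most $\delta$ and consists of at most $2K+2$ arcs. Hence at least $(1-\delta)T-C$ singular values of $W$ exceed $c$. This remains true after projecting out the span above. Consequently,
$$\sqrt T\,\|\Pi_sY'v\|\ge c\|\mathcal P\xi\|$$
for a deterministic orthogonal projection $\mathcal P$ of rank $r=\lceil(1-2\delta)T\rceil\ge n+\delta T$.

By Theorem 1.1 of Rudelson and Vershynin (2015), a rank $r$ orthogonal projection of independent variables with densities at most $\psi$ has density at most $(C\psi)^r$. Therefore $\mathbb P(\|\Pi_sY'v\|\le\varepsilon)\le(C\varepsilon)^r$. An $\varepsilon$-net of the pairs $(s,v)$ has at most $(C/\varepsilon)^{n+1}$ points, so
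$$\mathbb P\Big(\|Y\|\le C,\ \inf_{s,v}\|\Pi_sY'v\|\le\varepsilon\Big)\le(C/\varepsilon)^{n+1}(C\varepsilon)^r .$$
This is at most $e^{-T}$ for a small constant $\varepsilon$. ∎

**Proof of Lemma A.2.** The log-Sobolev inequality tensorizes, so every $\lambda$-Lipschitz function of $\xi$ is sub-Gaussian about its mean at scale $C\lambda$. A real Lipschitz function on $\mathcal E$ extends to $\mathbb R^{NT}$ with the same constant. Since $\mathbb P(\mathcal E)\ge1/2$, its mean given $\mathcal E$ is within $C\lambda$ of the mean of the extension. It is thus conditionally sub-Gaussian about its conditional mean, again at scale $C\lambda$.

Apply this to the real and imaginary parts of $a'Zb$ and $a'ZYb$, with $\lambda=CT^{-1/2}$. The second function is odd, so its conditional mean is zero. ∎

**Proof of Lemma A.3.** We first establish an approximate integration by parts. Let $W$ be a product of boundedly many factors, each equal to $Y$, $Y'$, $R$ or a bounded deterministic matrix. Write $\partial_\ell=\partial/\partial\xi_\ell$. The bounds on $Y$ and $R$ persist within distance $2\log T$ of $\mathcal G$. On that neighborhood, $\|\partial_\ell^kW\|\le CT^{-k/2}$ for $k\le3$.

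Let $\xi^\circ$ be $\xi$ with $\xi_\ell$ set to zero, and let a superscript $\circ$ denote evaluation at $\xi^\circ$. On the event
$$\mathcal G_\ell=\{\operatorname{dist}(\xi^\circ,\mathcal G)\le\log T,\ |\xi_\ell|\le\log T\}\supset\mathcal G,$$
Taylor's formula gives
$$\xi_\ell W-\partial_\ell W=\xi_\ell W^\circ+(\xi_\ell^2-1)(\partial_\ell W)^\circ+(\tfrac12\xi_\ell^3-\xi_\ell)(\partial_\ell^2W)^\circ+O\big((\xi_\ell^2+\xi_\ell^4)T^{-3/2}\big).$$
Integrate over $\mathcal G_\ell$. The first and third terms vanish by independence and symmetry. The second term and the contribution of $\mathcal G_\ell\setminus\mathcal G$ decay faster than any power of $T$. Hence $\|\overline{\xi_\ell W}-\overline{\partial_\ell W}\|\le CT^{-3/2}$.

For unit vectors $a,b$, (A.1) gives $\sum_\ell\|Y_\ell'a\|^2+\sum_\ell\|Y_\ell b\|^2\le C$. Applying Cauchy–Schwarz over the $NT$ indices yields
$$\overline{YW}\simeq\sum_\ell Y_\ell\,\overline{\partial_\ell W},\qquad\overline{WY}\simeq\sum_\ell\overline{\partial_\ell W}\,Y_\ell.\tag{B.1}$$

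Next, let $Z$ be a bounded $T\times n$ matrix. Column $s$ of $\sum_\ell Y_\ell ZY_\ell$ is $T^{-1}\sum_t\Gamma_{ts}Z'e_t$. By (A.1) and the Schur test, this matrix has Frobenius norm at most $C\|Z\|_F/T\le CT^{-1/2}$. We may therefore discard terms that contain such a factor. Using $\partial_\ell R=-R(Y_\ell MY'+YMY_\ell')R$, we obtain on $\mathcal G$
$$\begin{aligned}\sum_\ell\partial_\ell(Y'R)Y_\ell&\simeq(I-VM)\mathcal T(R),\\ \sum_\ell Y_\ell\partial_\ell(BY'R)&\simeq\mathcal S(B(I-VM))R,\\ \sum_\ell Y_\ell\partial_\ell(BY'RG)&\simeq\mathcal S(B(I-VM))RG+\mathcal S(BV).\end{aligned}\tag{B.2}$$

For regular $Z$, Lemma A.2 and (A.1) give $\mathbb E(\|\mathcal S(Z-\overline Z)\|\mid\mathcal G)\le CT^{-1/2}$. Entry $(t,s)$ of $\mathcal T(R)$ has Lipschitz constant at most $C\|\Gamma_{st}\|/T$. The argument of Lemma A.2 then gives $\mathbb E(\|\mathcal T(R)-D\|_F^2\mid\mathcal G)\le C/T$.

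In expectation, the arguments of $\mathcal S$ and $\mathcal T$ in (B.2) may thus be replaced by their means. Together with (B.1), this proves (A.4) and $\overline V\simeq UD$. Finally, $U+UDM\simeq U+\overline VM=I$. ∎

**Proof of Lemma A.4.** Put $m_z=1-zw$. Where $m_z\ne0$ on the circle, $\Re(1/m_z)\ge1/2$. Thus $h=m_z(1/m_z+d)$ is a product of two numbers with positive real part. Where $m_z=0$, we have $h=1$. So $h$ avoids $(-\infty,0]$, and
$$|h|\ge\max\big\{|m_z|/2,\ 1-|m_z|\,\|d\|_\infty\big\}\ge(1+2\|d\|_\infty)^{-1}.\tag{B.3}$$

The function $h$ is holomorphic and bounded on a fixed annulus around the circle. Its principal logarithm therefore extends holomorphically and boundedly to a thinner fixed annulus. Split the Laurent series of the logarithm into its nonnegative and negative powers, and exponentiate the two parts. This gives parts 1 and 2. In the setting of part 3, the Laurent coefficients are real. ∎

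**Proof of Lemma A.5.** The bound (B.3) holds for every $d\in\mathcal D$, so $|u_d|\le1+2\|d\|_\infty$. The function $g=mu_d$ satisfies
$$\Re g=|g|^2(\tfrac12+\Re d)\ge\tfrac12|m|^2(1+2\|d\|_\infty)^{-2}.$$
By (A.2), $R_d$ exists and is bounded on bounded sets. Also,
$$\Re R_d=R_d\langle\Re g\rangle R_d^\dagger=R_d^\dagger\langle\Re g\rangle R_d\succeq0,\tag{B.4}$$
so $\Psi d\in\mathcal D$. For $d_1,d_2\in\mathcal D$, with corresponding $g_i$ and $R_i$,
$$R_1-R_2=R_1\langle g_1g_2(d_1-d_2)\rangle R_2 .$$
Part 1 follows.

Define
$$\Delta(d_1,d_2)=\sup_w\frac{|d_1-d_2|}{\sqrt{(\frac12+\Re d_1)(\frac12+\Re d_2)}},$$
so that $|g_1g_2(d_1-d_2)|\le\Delta(d_1,d_2)\sqrt{\Re g_1\Re g_2}$. For $v,w$ on the circle,
$$|\operatorname{tr}F(w)R_1F(v)R_2|\le\|F(w)^{1/2}R_1F(v)^{1/2}\|_F\,\|F(v)^{1/2}R_2F(w)^{1/2}\|_F .$$
Cauchy–Schwarz in $v$ and (B.4) now give, pointwise in $w$,
$$|\Psi d_1-\Psi d_2|\le\Delta(d_1,d_2)\sqrt{\Re\Psi d_1\,\Re\Psi d_2}.$$
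Hence, if $\|\Psi d_1\|_\infty\le b+1$,
$$\Delta(\Psi d_1,\Psi d_2)\le\lambda\Delta(d_1,d_2),\qquad\lambda=\sqrt{\frac{b+1}{b+3/2}}<1 .$$
As $b$ is arbitrary, this proves uniqueness.

For part 2, put $d^{(k)}=\Psi^kd$. Suppose $d^{(0)},\dots,d^{(k)}$ are bounded by $b+1$, as is true for $k=1$. Then $\Delta(d^{(k-1)},d^{(k)})\le2\eta\lambda^{k-1}$, and part 1 gives $\|d^{(k+1)}-d^{(k)}\|_\infty\le C\eta\lambda^{k-1}$. For small $\eta$, these increments sum to at most one, which closes the induction. The iterates converge to a fixed point within $C\eta$ of $d$. ∎

**Proof of Theorem 1.** For $|z|\le1$, put $d=T^{-1}\operatorname{tr}(F\overline R)$. This function lies in $\mathcal D$ and satisfies the hypothesis of Lemma A.4. For $\phi=\sum_k\phi_kw^k$, let $\mathsf T(\phi)=(\phi_{t-s})_{t,s\le T}$ be its Toeplitz matrix. By (A.1),
$$|D_{ts}-\mathsf T(d)_{ts}|\le C(\theta^{t+s}+T^{-1}).\tag{B.5}$$

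*Step 1: the fitted VAR is stable.* We have $G_0-zG_1=R^{-1}-y_Ty_T'$. By the Sherman–Morrison formula, its inverse is bounded if $q(z)=1-V_{TT}$ is bounded away from zero. Since $Me_T=e_T$, we have $\mathbb E(q(z)\mid\mathcal G)=U_{TT}$.

Let $h=h_+h_-$ be as in Lemma A.4. Define $p\in\mathbb C^T$ by letting $p_{T-k}$ be the coefficient of $w^{-k}$ in $1/h_-$, for $0\le k<T$. Put $b=M^{-1}p$. Then
$$|p_{T-k}|+|b_{T-k}|\le C\rho^k,\qquad b_T=1/h_-(1/z)+O(\rho^T).$$
Up to $O(\rho^T)$, entry $T-k$ of $(M^{-1}+\mathsf T(d))p$ is the coefficient of $w^{-k}$, on $\rho<|w|<1$, in
$$\Big(\frac1{1-zw}+d\Big)\frac1{h_-}=\frac{h_+}{1-zw}.$$
This coefficient is $h_+(0)$ for $k=0$ and zero for $k\ge1$. By (B.5),
$$(I+DM)b=(M^{-1}+D)p\simeq h_+(0)e_T .$$
Multiplying by $U$ and using (A.3) gives $b\simeq h_+(0)Ue_T$. Hence
$$U_{TT}=\frac1{h_+(0)h_-(1/z)}+O(T^{-1/2}),$$
and so $|U_{TT}|\ge c$ uniformly in $|z|\le1$.

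On $\mathcal G$, the function $q$ is $C$-Lipschitz in $z$. Lemma A.2, applied on a finite net of the disk, shows that
$$\mathcal E=\mathcal G\cap\Big\{\inf_{|z|\le1}|q(z)|\ge c\Big\}$$
has probability at least $1-Ce^{-c(\log T)^2}$. This event is invariant under $\xi\mapsto-\xi$. On it, $G_0^{-1}$, $\hat{\mathbb A}$ and
$$(I-z\hat{\mathbb A})^{-1}=G_0(G_0-zG_1)^{-1}$$
are regular, uniformly in $|z|\le1$. A Neumann series extends this to $|z|\le1/\rho$ for some $\rho<1$. By Cauchy's formula, $\rho^{-k}\hat{\mathbb A}^k$ is regular on $\mathcal E$, uniformly in $k$. In particular, $\|\hat{\mathbb A}^k\|\le C\rho^k$.

*Step 2: removal of end effects.* From now on, $z=1$. Put
$$\delta_T=\sqrt{\log T/T},\qquad\hat B=(I-\hat{\mathbb A})^{-1},\qquad r_t=y_t-\hat{\mathbb A}y_{t-1}=T^{-1/2}J'\hat\epsilon_t .$$
The bootstrap recursion gives
$$T^{-1/2}\sum_tx_t^*=\sum_t\gamma_t\big(J\hat Br_t-J\hat{\mathbb A}^{T-t+1}\hat Br_t\big).$$
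We apply Lemma A.2 with $s=C\sqrt{\log T}$ to $O(T^2)$ variables in total. For large $C$, all bounds below then hold together with probability at least $1-T^{-10}$.

First, $\|J\hat Br_t\|_\infty\le C\delta_T$ and $\|J\hat{\mathbb A}^{T-t+1}\hat Br_t\|_\infty\le C\rho^{T-t}\delta_T$. Since $\sum_tr_tr_t'=G-\hat{\mathbb A}G_0\hat{\mathbb A}'$, the matrix $\Sigma^*$ is entrywise within $C\delta_T^2$ of
$$J\hat B(G-\hat{\mathbb A}G_0\hat{\mathbb A}')\hat B'J'=J\big(\hat BG_0+G_0\hat B'-G_0+\hat By_Ty_T'\hat B'\big)J'.$$

Second, let $H=GRG$. We have $G_0=G-y_Ty_T'$ and
$$\hat BG_0=G_0(G_0-G_1)^{-1}G_0,\qquad(G_0-G_1)^{-1}=R+Ry_Ty_T'(G_0-G_1)^{-1}.$$
The preceding matrix therefore differs from $J(H+H'-G)J'$ by boundedly many terms $Z_1y_Ty_T'Z_2$ with regular $Z_1,Z_2$. By Lemma A.2, these terms have entries $O(\delta_T^2)$.

Finally, $H$ and $G$ are regular on $\mathcal G$, and $\overline G\simeq\Gamma$ by (A.1) and Lemma A.1. Thus
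$$\big\|\Sigma^*-J(\overline H+\overline H{}'-\Gamma)J'\big\|_{\max}\le C\delta_T.\tag{B.6}$$

*Step 3: evaluation of $\overline H$.* Write $u=u_d$. For $T\times T$ matrices, write $B_1\equiv B_2$ if $\|B_1-B_2\|_F\le C$. Note that $B_1\simeq B_2$ implies $B_1\equiv B_2$. By (A.1) and Cauchy–Schwarz, $B_1\equiv B_2$ implies $\mathcal S(B_1)\simeq\mathcal S(B_2)$. For functions with Fourier coefficients $O(\rho^{|k|})$, summing geometric tails gives
$$\mathsf T(\phi_1)\mathsf T(\phi_2)\equiv\mathsf T(\phi_1\phi_2),\qquad\mathcal S(\mathsf T(\phi))\simeq\langle\phi\rangle .$$
By Lemma A.4, $u$ is such a function.

Now $M=\mathsf T(m)$, and $D\equiv\mathsf T(d)$ by (B.5). Multiplying the second relation in (A.3) by $\mathsf T(u)$ gives $U\equiv\mathsf T(u)$. The first then gives $\overline V\equiv\mathsf T(ud)$. Taking $B=M$ and $B=I$ in (A.4), we obtain
$$I\simeq\langle mu\rangle\overline R,\qquad\Gamma\simeq\langle mu\rangle\overline{RG}+\langle mud\rangle,\qquad\overline H\simeq\langle u\rangle\overline{RG}+\langle ud\rangle .$$

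The first relation gives $\overline R\simeq R_d$, so $\|\Psi d-d\|_\infty\le CT^{-1/2}$. By Lemma A.5, $d_*$ exists, is unique, and lies within $CT^{-1/2}$ of $d$. In particular, $d_*$ and $\Omega$ are bounded. The complex conjugate of $d_*(\bar w)$ is also a fixed point. By uniqueness, $R_{d_*}$, the $P_k$ and the Fourier coefficients of $d_*$ are therefore real.

Since $1-mud=u$, the second relation gives $\overline{RG}\simeq R_d\langle u\rangle$. The third then gives
$$\overline H\simeq(I-\mathbb A)^{-1}\Gamma+\Omega(d)\simeq(I-\mathbb A)^{-1}\Gamma+\Omega .$$
Substitute this in (B.6), and use
$$\Sigma=JF(1)J'=J\big[(I-\mathbb A)^{-1}\Gamma+\Gamma(I-\mathbb A')^{-1}-\Gamma\big]J'.\qquad∎$$

**Proof of Theorem 2.** *Part 1.* Suppose first that $d\in\mathcal D$ is holomorphic near the closed unit disk. Then $\Re d\ge0$ inside the disk, so $u_d$ is holomorphic there too. For any $\phi$ holomorphic near the disk, $\langle\phi\rangle=\phi(\mathbb A)\Gamma$. Since $u_dd+u_d/m=1/m$, it follows that
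$$R_d=\Gamma^{-1}\big[(I-\mathbb A)^{-1}+d(\mathbb A)\big],\qquad\Omega(d)=0.\tag{B.7}$$
For such $d$, we therefore have $\Psi d=\Psi0+\mathcal Kd$, where
$$(\mathcal K\phi)(w)=T^{-1}\operatorname{tr}\big[F(w)\Gamma^{-1}\langle\phi\rangle\Gamma^{-1}\big].$$
We construct a holomorphic approximate fixed point. Since $\|\Lambda\|\le C$, we may assume that $\tau$ is below a small constant.

Put $t_k=T^{-1}\operatorname{tr}\mathbb A^k$. The operator $\mathcal K$ has the symmetric nonnegative kernel $T^{-1}\operatorname{tr}[F(w)\Gamma^{-1}F(v)\Gamma^{-1}]$, and
$$\mathcal K1=\frac nT+2\Re\sum_{k\ge1}t_kw^k\le\bar c+2\tau\le\frac{1+\bar c}2 .$$
So $\mathcal K$ has norm at most $(1+\bar c)/2$ on both $L^\infty$ and $L^2$, and $(I-\mathcal K)^{-1}$ preserves nonnegativity.

Let $\mathcal P_+$ be the orthogonal projection onto nonnegative powers of $w$. The equation $\phi=\mathcal P_+(\Psi0+\mathcal K\phi)$ has a solution $\phi=\sum_{j\ge0}\phi_jw^j$ with $L^2$ norm at most $C$. For this solution,
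$$\Psi0+\mathcal K\phi=T^{-1}\operatorname{tr}\Big[F\,\Gamma^{-1}\sum_{j\ge0}(1+\phi_j)\mathbb A^j\Big].$$
The right side has Fourier coefficients $O(\theta^{|k|})$, so $\phi$ is bounded and holomorphic near the disk. For $k\ge1$, its coefficient of $w^{-k}$ is $\sum_j(1+\phi_j)t_{k+j}$. Hence $r=\Psi0+\mathcal K\phi-\phi$ satisfies $\|r\|_\infty\le C\tau$.

We have $\phi=(I-\mathcal K)^{-1}(\Psi0-r)$ and $\Re\Psi0\ge0$, so $\Re\phi\ge-C_1\tau$ for a constant $C_1$. The function $d=\phi+C_1\tau$ is thus holomorphic, lies in $\mathcal D$, and satisfies $\|\Psi d-d\|_\infty\le C\tau$. Lemma A.5 and (B.7) give $\|\Omega\|\le C\tau$.

*Part 2.* Let $a(w)=1-\sum_ka_kw^k$, which has no zeros in the closed disk. On the circle,
$$f=\frac{\Sigma_\epsilon}{a(w)a(1/w)},\qquad d_*=\frac{q(w)}{a(w)a(1/w)},$$
where, by the block form of $F$, the Laurent polynomial $q$ has powers between $1-K$ and $K-1$. Factor $1+md_*=h_+h_-$ by Lemma A.4, and put
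$$b(w)=a(1/w)h_-(w)=\frac{a(w)a(1/w)+m(w)q(w)}{a(w)h_+(w)}.$$
The first expression has no positive powers of $w$ and has constant term one. The second has no powers below $w^{-K}$. Hence $b(w)=1-\sum_{j=1}^Kb_jw^{-j}$.

The function $bfu_{d_*}=\Sigma_\epsilon/(ah_+)$ is holomorphic in the disk. The matrices $E_k=\int fu_{d_*}w^k$ therefore satisfy $E_k=\sum_jb_jE_{k-j}$ for $k\ge1$. Block $(i,j)$ of $P_k$ is $E_{k+j-i}$. So $P_k=\mathbb BP_{k-1}$ for $k\ge1$, where $\mathbb B$ is the companion matrix of $b_1I,\dots,b_KI$.

In particular, $P_0-P_1=(I-\mathbb B)P_0$. Both factors are invertible because their product is. Thus
$$\sum_{k\ge0}P_k=(I-\mathbb B)^{-1}P_0=P_0(P_0-P_1)^{-1}P_0.\qquad∎$$

**Proof of Theorem 3.** Constants in this proof may depend on $a$. Appending the series changes $\tau$ by $O(1/T)$, so sufficiency follows from Theorem 2.

For necessity, let $d_*$ be the fixed point of the original model. The enlarged spectral density is block diagonal, so the enlarged map $\Psi$ moves $d_*$ by $O(1/T)$. By Lemma A.5, the two fixed points differ by $O(1/T)$.

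The Fourier coefficients of $d_*$ are $O(\theta^{|k|})$. Any subsequence thus has a further subsequence along which $d_*$ converges uniformly to some $d\in\mathcal D$ with the same decay. It suffices to prove $\tau\to0$ along it. Write
$$u=u_d=\sum_ku_kw^k,\qquad p_k=\int\frac{uw^k}{|1-aw|^2}.$$
By Lemma A.5, the hypothesis implies that
$$p_0^2=(p_0-p_1)\sum_{k\ge0}p_k\qquad\text{for all }a\in(-1,1).\tag{B.8}$$

Put $\omega(a)=\sum_{j\ge0}u_ja^j$ and $\chi(a)=\sum_{j\ge0}u_{-1-j}a^j$. Both are holomorphic near the closed disk, and $\omega(1)+\chi(1)=u(1)=1$. For $k\ge1$ we have $p_k-ap_{k-1}=\sum_{j\ge0}a^ju_{-k-j}$. Consequently,
$$p_0=\frac{\omega+a\chi}{1-a^2},\qquad p_1=ap_0+\chi,\qquad\sum_{k\ge0}p_k=\frac{p_0+s}{1-a},\qquad s=\frac{\chi(1)-a\chi(a)}{1-a}.$$
Equation (B.8) becomes
$$p_0\big[\chi(1)-(1+a)\chi(a)\big]=s\,\chi(a).$$
As $a\uparrow1$, the right side stays bounded while $|p_0|\to\infty$. This forces $\chi(1)=0$. The equation then reduces to $\chi\omega=0$. Since $\omega(1)=1$, we conclude that $\chi\equiv0$.

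So $u$ is holomorphic in the disk. In Lemma A.4, $1/h_-=uh_+$ is then holomorphic on the Riemann sphere, which gives $h_-=1$. Hence $d=(h_+-1)/m$ is holomorphic near the closed disk.

Put $v=1/m+d$. By (B.7), the coefficient of $w^{-k}$ in $\Psi d$ is
$$s_k=T^{-1}\operatorname{tr}\big(\mathbb A^kv(\mathbb A)\big)=O(\theta^k).$$
As $\|\Psi d-d\|_\infty\to0$, we have $s_k\to0$ for each $k\ge1$. Expanding $1/v=mu=\sum_{j\ge0}g_jw^j$ gives $T^{-1}\operatorname{tr}\mathbb A^k=\sum_jg_js_{k+j}\to0$. Dominated convergence yields $\tau\to0$. ∎

**Proof of Theorem 4.** Write $a=a_j$, and let $\sigma_i^2\asymp1$ be the error variances. The matrix $F$ is diagonal, with entries
$$f_i(w)=\frac{\sigma_i^2w}{(1-a_iw)(w-a_i)}.$$
Hence $R_{d_*}=\operatorname{diag}(r_i)$. The $r_i$ are real and, by (B.4), nonnegative. Since $R_{d_*}$ and its inverse are bounded, $r_i\asymp1$.

Factor $h=1+mT^{-1}\sum_ir_if_i$ by Lemma A.4. The identity $h_-=h/h_+$ extends $h_-$ to a rational function with at most simple poles at the $a_i$. Comparing residues gives
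$$h_-(w)=1+\sum_i\frac{\nu_i}{w-a_i},\qquad\nu_i=\frac{r_i\sigma_i^2a_i}{T(1+a_i)h_+(a_i)}\asymp\frac{a_i}T .$$
Therefore
$$(w-a)h_-(w)=w-a+\sum_i\nu_i-\sum_i\frac{\nu_i(a-a_i)}{w-a_i}.$$

Let $Z$ be the real symmetric matrix, indexed by $0,\dots,N$, with
$$Z_{00}=a-\sum_i\nu_i,\qquad Z_{ii}=a_i,\qquad Z_{0i}=Z_{i0}=\sqrt{\nu_i(a-a_i)},$$
and zeros elsewhere. Here we use that $a$ is the largest coefficient. By the Schur complement formula,
$$\frac1{(w-a)h_-(w)}=\big[(wI-Z)^{-1}\big]_{00}=\int\frac{\pi_0(d\beta)}{w-\beta},$$
where $\pi_0$ is the spectral probability measure of $Z$ at coordinate $0$. Its variance is $\sum_i\nu_i(a-a_i)$. It is supported in $[-\rho,\rho]$, because the left side is holomorphic for $|w|\ge\rho$.

Cauchy's formula now gives
$$(P_k)_{jj}=\frac1{2\pi\mathrm i}\oint\frac{\sigma_j^2w^k}{(1-aw)h_+(w)}\,\frac{dw}{(w-a)h_-(w)}=\int\beta^k\,\pi(d\beta),$$
where $\pi$ has density $\sigma_j^2/((1-a\beta)h_+(\beta))\asymp1$ with respect to $\pi_0$. Let $\mu$ be the mean of $\beta$ under the normalized measure $\pi$. Then
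$$-\Omega_{jj}=\int\frac{d\pi}{1-\beta}-\frac{\int d\pi}{1-\mu}=\int\frac{(\beta-\mu)^2}{(1-\beta)(1-\mu)^2}\,d\pi\asymp\min_t\int(\beta-t)^2\,d\pi\asymp\sum_i\nu_i(a-a_i).$$
Since $\Lambda_{jj}=2\Omega_{jj}$ and $\nu_i\asymp a_i/T$, the result follows. ∎

**Proof of Theorem 5.** We may assume that $\|\Lambda\|$ is below a small constant, as the bound is trivial otherwise. We have
$$T^{-1/2}\sum_tx_t=T^{-1/2}\sum_tJ(I-\mathbb A^{T-t+1})(I-\mathbb A)^{-1}J'\epsilon_t .$$
The summands are independent and have uniformly sub-Gaussian coordinates. The covariance $\Sigma_T$ of the sum satisfies $\|\Sigma_T-\Sigma\|\le C/T$, and $\Sigma$ has eigenvalues in $[c,C]$.

Let $Z\sim N(0,\Sigma_T)$ and $Z_1\sim N(0,\Sigma+\Lambda)$. By parts 1 and 2 of Lemma A.6, on the event of Theorem 1,
$$D_{N,T}\le\kappa(Z,Z_1)+C(\log T)^{5/2}/\sqrt T .$$
For $\eta=C(\|\Lambda\|+1/T)$, we have $(1+\eta)^{-2}\Sigma_T\preceq\Sigma+\Lambda\preceq(1+\eta)^2\Sigma_T$. Anderson's inequality gives
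$$\kappa(Z,Z_1)\le\sup_{y>0}\mathbb P\big(y<\|Z\|_\infty\le(1+\eta)y\big).$$
For $y\le C_1\sqrt{\log N}$, part 3 of Lemma A.6 bounds this probability by $C\eta\log N$. For larger $y$, a union bound gives $CN\eta ye^{-cy^2}\le C\eta$, provided $C_1$ is large. ∎

**Proof of Corollary 2.** Take independent Gaussian AR(1) series with error variance $1/4$. Give the first $N_1=\lceil N/2\rceil$ of them coefficient $1/2$, and the others coefficient $1/4$. In the first group, $\Sigma_{jj}=1$, and the scaled sample means are independent $N(0,s_T^2)$ variables with $s_T^2=1+O(1/T)$.

The hypothesis implies that $N/T$ dominates $\sqrt{\log T/T}$. By Theorems 1 and 4, with probability tending to one,
$$\Sigma^*_{jj}\le(1-\eta)^2s_T^2\quad(j\le N_1),\qquad\Sigma^*_{jj}\le C\quad(j>N_1),$$
where $\eta=cN/T\le1/4$. Algorithm 1 is equivariant under rescaling of the individual series. Multiplying the second group by a small constant therefore makes its bootstrap variances at most $1/4$ and leaves those of the first group unchanged. We use this rescaled model.

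Let $\bar\Phi$ be the standard normal tail function. Fix $0<\lambda<-\log(1-\alpha)$, and define $y$ by $2N_1\bar\Phi(y)=\lambda$. Then $y^2/(2\log N)\to1$. Put $y_0=(1-\eta)s_Ty$. On the event above, Šidák's inequality gives, for large $T$,
$$\mathbb P^*(Q^*\le y_0)\ge(1-\lambda/N_1)^{N_1}\big(1-2N\bar\Phi(1.4y)\big)\to e^{-\lambda}>1-\alpha .$$
Hence $q^*_{1-\alpha}\le y_0$ with probability tending to one. On the other hand, $\bar\Phi(x)e^{x^2/2}$ is decreasing, so
$$\mathbb P(Q\le y_0)\le\exp\big(-2N_1\bar\Phi((1-\eta)y)\big)\le\exp\big(-\lambda e^{\eta y^2/2}\big).$$
Since $\eta y^2/2\ge cN\log N/T$, the two distribution functions stay apart at $y_0$, which proves inconsistency. Letting $\lambda\uparrow-\log(1-\alpha)$ gives the bound on the size. ∎

**Proof for Example 1.** We have $\|A_1\|=2^{-1/2}$, and $\Sigma_\epsilon$ has eigenvalues $1/2$ and $1$, so Assumptions 1–3 hold. The matrix $A_1$ has rank $2r$, which gives $\tau=O(T^{-1/2})$. Corollary 1 therefore applies.

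Here $\Gamma=I$, and $\Gamma(1)=A_1$ has entries $O(T^{-1/2})$. By (A.1) and Lemmas A.1 and A.2, with probability tending to one,
$$\|G_1\|_{\max}+\|G-I\|_{\max}\le C\sqrt{\log T/T}.$$
In equation $j$, the lasso of ASW minimizes the mean squared residual plus $2\lambda_j$ times the $\ell_1$ norm of the coefficients. Its solution is zero if $\lambda_j>\|G_1\|_{\max}$. The bootstrap covariance is then $G$. By a union bound, the bootstrap critical value is at most $\sqrt{(2+o(1))\log N}$.

The upper left $r\times r$ block of $\Sigma=(I+A_1)(I-A_1)^{-1}$ is $3I$. The first $r$ series belong to mutually orthogonal invariant planes of $A_1$ and $\Sigma_\epsilon$. Their scaled means are thus independent Gaussian variables with variance tending to $3$. It follows that
$$Q^2\ge(6-o_p(1))\log r=(3-o_p(1))\log N,$$
and the test rejects with probability tending to one. ∎
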